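# The Price of Saving Oracle Calls: Tight Lower Bounds on Update Time in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box method for convex optimization spends time on two things: calling the oracle and computing the next query. The necessary number of calls is well understood. For the update time, no lower bound beyond the cost of reading the answers appears to be known.

We prove that, under the Online Matrix–Vector (OMv) conjecture, every algorithm that locates a ball of radius $d^{-2}$ in $\mathbb R^d$ from adversarially chosen separating hyperplanes needs update time $d^{3-o(1)}$, however many calls it makes. This matches the fastest cutting-plane methods.

Under an approximate variant of the conjecture we determine the whole trade-off between the two costs. It has only two optimal points: any polynomial saving over the $\epsilon^{-2}$ calls of the gradient method already costs the full cubic time. The same dichotomy holds without any conjecture for subgradient methods built from vector operations.

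## 1 Introduction

Two families of methods mark the extremes of black-box convex optimization. Gradient-type methods update in linear time and need a number of oracle calls polynomial in the accuracy $1/\epsilon$ [18, 19]. Cutting-plane methods maintain a model of the global geometry. They need only $O(d\log(d/\epsilon))$ calls in dimension $d$, but pay about $d^2$ operations for each [10, 15, 20, 23]. Many practical schemes, such as bundle and limited-memory methods, aim for a point in between.

Karimireddy, Stich and Jaggi [12] observed that oracle time and update time are often badly mismatched. They proposed to tune the effort spent on each update so as to balance the two. Their analysis bounds the number of iterations in terms of the accuracy of the updates. It leaves open how many oracle calls a given amount of update time can save in principle. Oracle lower bounds cannot answer this, because they treat computation as free.

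In this work we prove lower bounds on the update time itself (Table 1). The main idea is to turn a fast optimizer into a fast data structure. We freeze the optimizer in the middle of a run, and then use its next few steps to multiply a fixed matrix by a new vector.

**Table 1:** Summary of the lower bounds. $N$ counts oracle calls, $W$ update time, and $V$ operations on vectors of length $d$. Known methods match each row up to factors $d^{o(1)}$.

| Oracle | Methods | Accuracy | Lower bound | Assumption | Result |
|---|---|---|---|---|---|
| separation | all | $\epsilon=d^{-2}$ | $W\ge d^{3-o(1)}$ | OMv | Thm 1 |
| separation | all | $\epsilon=d^{-\alpha}$ | $N\ge \epsilon^{-2}d^{-o(1)}$ or $W\ge d^{3-o(1)}$ | approximate OMv | Thm 2 |
| exact subgradient | vector | $\epsilon=\Theta(d^{-2})$ | $V=\tilde\Omega(d^2)$ | none | Thm 3 |
| $\frac\epsilon2$-subgradient | vector | $d^{-O(1)}\le\epsilon= O(d^{-1/2})$ | $N=\tilde\Omega(\epsilon^{-2})$ or $V=\tilde\Omega(d^2)$ | none | Thm 3 |

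**Paper outline and contributions.** Section 2 fixes the model and recalls the two known methods. Section 3 constructs the hard oracle and converts optimizers into data structures. Section 4 gives the main result, the cubic lower bound under OMv. Section 5 determines the trade-off at moderate accuracy, and the optimal total time for every oracle cost. Section 6 gives unconditional bounds for subgradient oracles, and Section 7 states what remains open. All proofs are in the appendix.

## 2 Setup and Motivation

We study the convex feasibility problem in its simplest form, where the feasible set is a ball. There is an unknown point $\mathbf x^\star\in\mathbb R^d$ with $\|\mathbf x^\star\|\le1$. A query $\mathbf x$ *succeeds* if $\|\mathbf x-\mathbf x^\star\|\le\epsilon$. Otherwise a *separation oracle* returns some $\mathbf g\ne\mathbf 0$ with

$$\langle \mathbf g,\mathbf x-\mathbf x^\star\rangle\ \ge\ \epsilon\|\mathbf g\|. \tag{1}$$

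Lower bounds for this problem also hold for finding a point in a general convex set that contains such a ball. That is the problem for which cutting-plane running times are stated [10, 15]. It is also the geometric core of online learning of halfspaces [16].

Let $N$ be the number of calls and $W$ the total update time. If one call takes time $c$, the running time is $cN+W$.

### 2.1 Two ways to spend the time

**Case A: Cheap updates.** By (1), the step $\mathbf x\leftarrow\mathbf x-\epsilon\,\mathbf g/\|\mathbf g\|$ decreases $\|\mathbf x-\mathbf x^\star\|^2$ by at least $\epsilon^2$. Hence

$$N=O(\epsilon^{-2}),\qquad W=O(d\epsilon^{-2}).$$

In the language of [12], this is approximate minimization of $\frac12\|\mathbf x-\mathbf x^\star\|^2$ with relative subproblem accuracy $\Theta=\Omega(\epsilon^2)$.

**Case B: Few calls.** Jiang, Lee, Song and Wong [10], improving on [15, 20], achieve

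$$N=O(d\log(d/\epsilon)),\qquad W=O(d^3\log(d/\epsilon)),$$

where $W$ counts arithmetic operations.

### 2.2 The question: is there anything else?

Two improvements look plausible. First, fast matrix multiplication solves explicit linear programs in far less than cubic time [7], and one could hope for the same in Case B. Second, for $d\ll\epsilon^{-2}\ll d^2$ neither case dominates the other, and one could hope to interpolate with a low-rank or approximately solved model. Our results rule out both improvements, under the stated assumptions.

**Related literature.** Jiang et al. [10] give evidence that quadratic time per iteration cannot be improved. That evidence concerns the linear algebra used by existing methods, not arbitrary algorithms. Similarly, conditional lower bounds are known for maintaining a matrix inverse [5] or a least-squares solution [11], but an optimizer is not obliged to maintain either. We borrow from Jiang, Peng and Weinstein [11] the use of online projection and iterative refinement as a route from OMv.

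The closest lower bounds concern memory, following a question of Woodworth and Srebro [22]. Marsden, Sharan, Sidford and Valiant [17] showed that small memory forces many calls, and this was strengthened in [3, 4, 6]. From these works we take the idea of forcing the queries to stay near a subspace while new directions arrive one at a time. Memory bounds cannot give more than $\tilde\Omega(d^2)$ time, since $\tilde O(d^2)$ memory suffices.

Gradient sliding [13] reduces calls to one oracle by working with a second one. It does not address computation outside the oracles.

### 2.3 Notation and Definitions

Norms are Euclidean norms or operator norms. For an orthogonal projection $P$ we write $P^\perp=I-P$. Algorithms run on a randomized word RAM, and numbers have $O(\log d)$ bits. Throughout, $d$ is sufficiently large.

**Definition 1** ($(N,W)$-method). *An $(N,W)$-method for accuracy $\epsilon$ makes at most $N$ calls and at most $W$ other steps. For every $\mathbf x^\star$ and every oracle obeying (1), it makes a successful query with probability at least $2/3$. Writing a query takes $d$ steps, so $W\ge Nd$.*

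The point $\mathbf x^\star$ is fixed before the run. The oracle does not see the method's random bits, but its choice among valid answers may depend on earlier queries. The usual analyses allow this, since they use only the validity of each cut.

For deterministic methods this freedom makes no difference. Answers can be cached, and a transcript without repeated queries extends to a fixed map from queries to answers. We also assume that queries have norm at most $2$, since otherwise $\mathbf g=\mathbf x$ is a valid answer.

**Conjecture 1** (OMv [9]). *An algorithm receives a Boolean $n\times n$ matrix and then $n$ Boolean vectors. It must output each Boolean matrix–vector product before seeing the next vector. For no $\delta>0$ can this be done in time $O(n^{3-\delta})$ with error probability at most $1/3$.*

This is a standard assumption in fine-grained complexity. The algorithm of Larsen and Williams [14] saves only a factor $2^{\Theta(\sqrt{\log n})}$.

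## 3 The Moving-Target Oracle

Fix an orthogonal projection $P$ on $\mathbb R^d$. Draw independent *hints* $\mathbf a_1,\dots,\mathbf a_T$ from a distribution $\mathcal D$, and put

$$\boldsymbol\mu_j\overset{\text{def}}=P(\mathbf a_1+\dots+\mathbf a_j),\qquad \boldsymbol\mu_0=\mathbf 0,\qquad R\overset{\text{def}}=10\sqrt T .$$

The hidden point is $\mathbf x^\star=\boldsymbol\mu_T/R$. In this section and its proofs, queries are multiplied by $R$, so that the target is $\boldsymbol\mu_T$.

In stage $j$ the oracle steers the method towards $\boldsymbol\mu_j$ (Algorithm 1). To get there from $\boldsymbol\mu_{j-1}$, the method must approximate $P\mathbf a_j$. The oracle itself never computes this product during the stage. It answers with $\mathbf x-\boldsymbol\mu_j$ plus a large sketching error, which lies in the kernel of $P$ and so is orthogonal to the remaining path.

**Algorithm 1:** Moving-Target Oracle

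```
Input: P, hints a_1, ..., a_T, parameters k, η, ζ
Initialize: stage j ← 1
on query x do
    while j ≤ T do
        draw Z ∈ R^{k×d} with independent entries ±1/√k
        B ← Z P^⊥,   y ← x − μ_{j−1} − a_j
        if ‖B x‖ > ζ           return Bᵀ B x          (subspace cut)
        if ‖Z y + B a_j‖ > η   return y + Bᵀ B a_j    (target cut)
        stage j is completed at x;   j ← j + 1
    end
    halt
```

The cuts are valid for the final target as long as future hints are nearly orthogonal to any fixed direction.

**Definition 2** ($(T,\eta)$-spread). *A symmetric distribution $\mathcal D$ on the unit ball is $(T,\eta)$-spread if, for every unit vector $\mathbf u$ and every $t\le T$, independent samples satisfy*
$$\Pr\big[\,|\langle\mathbf u,\mathbf a_1+\dots+\mathbf a_t\rangle|>\eta/10\,\big]\le d^{-10}.$$

For suitable absolute constants $c_0,C_0>0$, we require

$$T\le d,\qquad d^{-2}\le\zeta\le\eta^2\le\tfrac1{100},\qquad \frac{C_0\log d}{\eta^2}\le k\le d,\qquad \epsilon\le c_0\,\zeta\sqrt{\frac{k}{dT}} . \tag{2}$$

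**Lemma 1.** *Let $\mathcal D$ be $(T,\eta)$-spread and assume (2). Run an $(N,W)$-method with $N\le d^2$ against Algorithm 1. With probability at least $1/2$, all $T$ stages are completed. With probability at least $1-d^{-7}$, whenever a stage $j$ is completed at $\mathbf x$,*
$$\|\mathbf x-\boldsymbol\mu_j\|\le2\eta\qquad\text{and}\qquad\|P^\perp\mathbf x\|\le2\zeta. \tag{3}$$

A typical stage uses about a $1/T$ fraction of the method's resources, and everything before it can be computed in advance. This gives the lemma on which both conditional bounds rest.

**Lemma 2.** *In the setting of Lemma 1, suppose $\mathcal D$ can be sampled in polynomial time, $W\le d^3$, and $1/d\le\tau\le1$. Then $P$ can be preprocessed in polynomial time into a data structure with query time*
$$O\!\left(\frac{W}{\tau T}+\Big(\frac{N}{\tau T}+1\Big)kd\right). \tag{4}$$
*On a query $\mathbf a\sim\mathcal D$ it returns $\mathbf y$ with*
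$$\|\mathbf y-P\mathbf a\|\le2\eta\qquad\text{and}\qquad\|P^\perp\mathbf y\|\le2\zeta,$$
*except with probability $4\tau+3/T$ over the preprocessing and the query. Queries leave the data structure unchanged.*

## 4 Cubic Update Time

**Theorem 1.** *Assume the OMv conjecture. For every $\delta>0$, no method for accuracy $\epsilon=d^{-2}$ has update time $W=O(d^{3-\delta})$.*

**Remark 1.** *The theorem places no restriction on memory, on the form of the updates, or on the number of calls. It extends to every smaller $\epsilon$, because a cut that is valid for one radius is valid for all smaller radii. For polynomially small $\epsilon\le d^{-2}$, Case B is therefore optimal in update time up to $d^{o(1)}$.*

The difficulty is that Lemma 2 gives only a crude approximation of $P\mathbf a$, and only for spread inputs. We cannot simply take $\eta$ tiny, since then only few stages would fit.

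However, the output lies in the range of $P$ to the much higher precision $\zeta$. If we approximate $P\mathbf a$ and $P^\perp\mathbf a$ together, we can subtract both approximations from $\mathbf a$ and repeat on the residual. The residuals need not be spread, so each round first modifies their distribution.

**Lemma 3.** *Suppose a method for accuracy $d^{-2}$ has $W=O(d^{3-\delta})$ with $0<\delta<1$, and let $\beta=\delta/4$. Let $\Pi$ be an orthogonal projection on $\mathbb R^D$. Let $\mathbf z$ be a random vector in the unit ball that can be sampled in polynomial time. After polynomial preprocessing, $\Pi\mathbf z$ can be computed to error $O(D^{-1-\beta/4})$ in time $\tilde O(D^{2-\beta})$, with probability $1-o(1)$.*

This precision suffices to recover exact products by rounding, which contradicts OMv.

## 5 The Trade-off at Moderate Accuracy

For $\epsilon\gg1/d$, Case A has subcubic update time. The question is then what it costs to use fewer calls. We first record the classical limit on $N$ (cf. [18]), which also follows from Lemma 1.

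**Lemma 4.** *Every $(N,W)$-method has $N=\Omega(\min\{d/\log d,\ \epsilon^{-2}\})$.*

At these accuracies $\zeta$ cannot be small enough for Lemma 3. We therefore assume directly that approximate products are hard. The following hypothesis is introduced here, and we do not know whether it follows from Conjecture 1.

**Conjecture 2** (Approximate OMv). *For no $\delta>0$ can every orthogonal projection $P$ on $\mathbb R^d$ be preprocessed in polynomial time so that, for a uniformly random unit vector $\mathbf a$, a point within $d^{-\delta}$ of $P\mathbf a$ is found in time $O(d^{2-\delta})$ with probability $2/3$.*

**Theorem 2.** *Assume Conjecture 2, and let $\epsilon=d^{-\alpha}$ for a constant $\alpha>0$. For every $\delta>0$, no method has both*
$$N\le d^{-\delta}\epsilon^{-2}\qquad\text{and}\qquad W\le d^{3-\delta}.$$

Together with Lemma 4, this says that every method is dominated, up to $d^{o(1)}$, by Case A or Case B. The optimal total time follows.

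**Corollary 5.** *Let $\epsilon=d^{-\alpha}$, and let each call cost $c=c(d)\ge0$. Assume Conjecture 2, or only Conjecture 1 if $\alpha\ge2$. For every $\delta>0$, no method has*
$$cN+W\ \le\ d^{-\delta}\min\big\{(c+d)\,\epsilon^{-2},\ \ cd+d^3\big\}.$$

**Remark 2.** *For $d\ll\epsilon^{-2}\ll d^2$, the best worst-case strategy is a single switch at $c\approx d^3\epsilon^2$. Below this cost, matching the update time to the oracle time cannot yield a polynomial speedup. For example, let $\epsilon=d^{-3/4}$. Case A uses $d^{1.5}$ calls and update time $d^{2.5}$. Reducing the calls to $d^{1.49}$ already requires update time $d^{3-o(1)}$, which is enough to reduce them to $\tilde O(d)$.*

## 6 Extension to Subgradient Oracles

We now minimize a convex $1$-Lipschitz function $f\colon\mathbb R^d\to\mathbb R$ that has a minimizer in the unit ball. A *$\sigma$-accurate oracle* answers a query $\mathbf x$ with an affine function $\ell\le f$ such that $\ell(\mathbf x)\ge f(\mathbf x)-\sigma$. The case $\sigma=0$ is the usual oracle for values and subgradients.

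Here we need no conjecture, but we restrict how iterates are formed.

**Definition 3** (Vector method). *A vector method starts with the vector $\mathbf 0$ in storage. Each operation stores one more vector. This is either a linear combination of two stored vectors, or the slope returned by the oracle at a stored vector. The output is a stored vector. Operands and coefficients may be arbitrary randomized functions of everything seen so far. We write $V$ for the number of operations, of which $N$ are calls.*

This is the usual linear-span model with the additions counted. Memory, inner products and scalar subproblems are free. The model covers momentum, bundle and limited-memory quasi-Newton methods.

**Theorem 3.** *There is a constant $c_1>0$ such that the following holds for every vector method that finds an $\epsilon$-minimizer with probability $2/3$.*

1. *If $\epsilon\le c_1d^{-2}$ and the oracle is exact, then $V\ge c_1d^2/\log d$.*
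2. *If $\epsilon\le c_1d^{-1/2}$ and the oracle is $\epsilon/2$-accurate, then $N\ge c_1\epsilon^{-2}/\log d$ or $V\ge c_1d^2/\log d$.*

*The hard oracles are fixed functions of the query.*

Both alternatives are attained up to logarithms. The subgradient method has $V=O(\epsilon^{-2})$. The center-of-gravity method on the unit ball makes $O(d\log(1/\epsilon))$ calls. By symmetry its queries lie in the span of earlier slopes, so it needs $V=O(d^2\log(1/\epsilon))$.

**Remark 3.** *An $\epsilon/2$-accurate answer at $\mathbf x$ satisfies $\ell(\mathbf y)\le f(\mathbf y)\le\ell(\mathbf y)+\frac L2\|\mathbf y-\mathbf x\|^2+\frac34\epsilon$ with $L=8/\epsilon$. So it is an inexact $L$-smooth oracle in the sense of [8]. For these oracles, part 2 says that beating the non-accelerated count $L/\epsilon$ by more than a logarithm takes $\tilde\Omega(d^2)$ vector operations.*

## 7 Concluding Remarks

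For separation oracles, cubic update time is necessary at high accuracy under OMv. Under the approximate conjecture, the gradient method and the cutting-plane method form the entire trade-off.

Three questions remain open.

- Does Conjecture 2 follow from Conjecture 1?
- Can a randomized method do better when the separation oracle is promised to be a fixed function of the query?
- Do the bounds for unrestricted algorithms hold for exact gradients of a convex function, and in particular for the smooth composite problems of [12]?

Our reduction does not reach the last case. It must simulate the oracle faster than a matrix–vector product, and we cannot do this for exact gradients.

## A Sketches and Precision

**Sketches.** We use two standard facts about the matrix $Z$ of Algorithm 1.

- For a fixed $\mathbf v$ and $0<\theta<1$, we have $\big|\|Z\mathbf v\|^2-\|\mathbf v\|^2\big|\le\theta\|\mathbf v\|^2$ except with probability $2e^{-\Omega(\theta^2k)}$ [2]. By polarization, $|\langle Z\mathbf u,Z\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle|\le\theta\|\mathbf u\|\|\mathbf v\|$ except with twice that probability.
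- For $k\le d$ and an absolute constant $C_1\ge1$, we have $\|Z\|\le C_1\sqrt{d/k}$ except with probability $2e^{-d}$ [21, Theorem 4.4.5].

**Precision.** We write the reductions in exact arithmetic. All quantities are polynomially bounded, and the estimates tolerate additive errors $d^{-C}$ for a large constant $C$. Hence $O(\log d)$ bits per number suffice. The oracle and the samplers are understood to be the rounded programs, so the simulations below reproduce their distributions exactly.

## B Proofs

### B.1 From optimizers to data structures

**Proof of Lemma 1.** We stop the method if it exceeds its budgets. The loop of Algorithm 1 is then executed at most $N+T\le2d^2$ times.

Consider one execution, in stage $j$ with query $\mathbf x$. Put

$$\boldsymbol\Delta=\mathbf x-\boldsymbol\mu_j,\qquad \mathbf w=B^\top B\mathbf a_j-P^\perp\mathbf a_j,\qquad K=C_1\sqrt{d/k}.$$

Since $\boldsymbol\Delta=\mathbf y+P^\perp\mathbf a_j$, the second test reads $\|Z\boldsymbol\Delta\|>\eta$, and the target cut equals $\boldsymbol\Delta+\mathbf w$.

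The vectors $\mathbf x,\boldsymbol\Delta,\mathbf a_j$ are independent of $Z$ and of $\mathbf a_{j+1},\dots,\mathbf a_T$. By Appendix A, (2) and Definition 2, the following hold except with probability $6d^{-10}$:

- (a) $\frac12\|\mathbf v\|\le\|Z\mathbf v\|\le2\|\mathbf v\|$ for $\mathbf v\in\{\boldsymbol\Delta,P^\perp\mathbf x,P^\perp\mathbf a_j\}$, and $\|Z\|\le K$.
- (b) $|\langle\mathbf w,\mathbf x\rangle|=|\langle ZP^\perp\mathbf a_j,ZP^\perp\mathbf x\rangle-\langle P^\perp\mathbf a_j,P^\perp\mathbf x\rangle|\le\frac\eta{10}\|P^\perp\mathbf x\|$.
- (c) $|\langle\boldsymbol\Delta,\boldsymbol\mu_T-\boldsymbol\mu_j\rangle|=|\langle P\boldsymbol\Delta,\sum_{i>j}\mathbf a_i\rangle|\le\frac\eta{10}\|\boldsymbol\Delta\|$.

Let $\mathcal E$ be the event that they hold in all executions. Then $\Pr[\mathcal E]\ge1-d^{-7}$, and (a) gives (3).

We next bound the margin $\langle\mathbf g,\mathbf x-\boldsymbol\mu_T\rangle/\|\mathbf g\|$ of each answer on $\mathcal E$.

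*Subspace cut.* Since $B\boldsymbol\mu_T=\mathbf 0$, we have $\langle\mathbf g,\mathbf x-\boldsymbol\mu_T\rangle=\|B\mathbf x\|^2$. Also $\|\mathbf g\|\le K\|B\mathbf x\|$. So the margin is at least $\zeta/K$.

*Target cut.* Here $\|\boldsymbol\Delta\|\ge\eta/2$. We have $\mathbf w\perp\boldsymbol\mu_T$ and $\|P^\perp\mathbf x\|\le\|\boldsymbol\Delta\|$, so

$$\langle\mathbf g,\mathbf x-\boldsymbol\mu_T\rangle=\|\boldsymbol\Delta\|^2-\langle\boldsymbol\Delta,\boldsymbol\mu_T-\boldsymbol\mu_j\rangle+\langle\mathbf w,\mathbf x\rangle\ge\|\boldsymbol\Delta\|^2-\tfrac\eta5\|\boldsymbol\Delta\|\ge\tfrac12\|\boldsymbol\Delta\|^2 .$$

Moreover $\|\mathbf g\|\le\|\boldsymbol\Delta\|+3K$. The function $t^2/(t+3K)$ is increasing, so the margin is at least $\eta^2/(32K)\ge\zeta/(32K)$.

With $c_0=1/(640C_1)$, every margin is thus at least $2\epsilon R$. In particular, on $\mathcal E$ no query that receives a cut is successful.

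The hints are independent and symmetric, so $\mathbb E\|\boldsymbol\mu_T\|^2\le T$. Hence $\|\mathbf x^\star\|\le1$ with probability at least $0.99$.

For such $\mathbf x^\star$, define a legal oracle that follows Algorithm 1 until it halts or would violate (1), and from then on returns $\mathbf x-\boldsymbol\mu_T$. The method succeeds against this oracle with probability at least $2/3$. On $\mathcal E$ the two runs agree until Algorithm 1 halts, and success requires all stages to be completed. So all stages are completed with probability at least $2/3-0.01-d^{-7}\ge1/2$. ∎

**Proof of Lemma 2.** Stage $1$ begins at the first query, and stage $j>1$ begins when stage $j-1$ is completed. Up to that moment the run is independent of $\mathbf a_j$.

Call a stage *short* if it is completed after at most $q=N/(\tau T)$ answers and at most $W/(\tau T)$ steps of the method. In any run, at most $\tau T$ stages exceed each of these limits, and at most one stage begins without being completed.

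Let $J$ be uniform in $\{1,\dots,T\}$. By Lemma 1, stage $J$ begins with probability at least $1/2$. Therefore

$$\Pr[\text{stage }J\text{ is not short, or (3) fails}\mid\text{stage }J\text{ begins}]\le4\tau+2/T+2d^{-7}.$$

*Preprocessing.* Draw $J$ and simulate the run until stage $J$ begins. If it never does, start again, at most $d$ times. Store the method's state, the pending query, $\boldsymbol\mu_{J-1}$, and $\lfloor q\rfloor+1$ fresh pairs $(Z,ZP^\perp)$.

*Query.* Set $\mathbf a_J=\mathbf a$ and resume the run, using the stored pairs. Each execution of the loop costs $O(kd)$ and needs no further access to $P$. If the stage is short and is completed at $\mathbf x$, return $\mathbf x-\boldsymbol\mu_{J-1}$. Otherwise stop at the limits and return $\mathbf 0$. Finally, undo all writes to memory, as in [1].

The time is (4). The resumed run has exactly the law of stage $J$ conditioned on its beginning. Since $\boldsymbol\mu_J-\boldsymbol\mu_{J-1}=P\mathbf a$ and $P^\perp\boldsymbol\mu_{J-1}=\mathbf 0$, the guarantee follows from (3). Preprocessing fails with probability at most $2^{-d}$, so the total failure probability is at most $4\tau+3/T$. ∎

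### B.2 The cubic lower bound

**Proof of Lemma 3.** Let $m=\lceil\log^3D\rceil$ and $d=2Dm$. Identify $\mathbb R^d$ with the $2D\times m$ matrices, and let $P$ be left multiplication by $\operatorname{diag}(\Pi,\Pi^\perp)$. Choose

$$T=\lfloor d^{1-\beta}\rfloor,\quad \tau=d^{-\beta},\quad\eta=\tfrac1{10},\quad\zeta=d^{-1-\beta/4},\quad k=\lceil100\,C_0\log d\rceil .$$

Then $\zeta\sqrt{k/(dT)}\ge d^{-2+\beta/4}$, so (2) holds with $\epsilon=d^{-2}$. Since $N\le W/d$, the time (4) is $\tilde O(d^{2-\delta+2\beta})=\tilde O(d^{2-2\beta})$.

We build $L=\lceil\log_2(1/\zeta)\rceil$ levels in order. Level $l$ maps a vector $\mathbf z_l$ in the unit ball to another such vector $\mathbf z_{l+1}$, starting from $\mathbf z_0=\mathbf z$. Condition on the data structures of the earlier levels. Then $\mathbf z_l$ can be sampled in polynomial time by running them on fresh inputs.

*Step 1: removing the heavy directions.* From polynomially many samples, estimate $\mathbb E[\mathbf z_l\mathbf z_l^\top]$ within $1/T$ in operator norm. By Hoeffding's inequality for the entries, this fails with probability at most $1/d$.

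Let $S$ be spanned by the eigenvectors of the estimate with eigenvalue above $1/T$. The estimate has trace at most $1$, so $\dim S\le T$. Store an orthonormal basis of $S$ and its image under $\Pi$.

In time $O(DT)$ we can now split $\mathbf z_l=\mathbf s+\mathbf t$ with $\mathbf s\in S$ and $\mathbf t\perp S$, and compute $\Pi\mathbf s$. By construction $\mathbb E[\mathbf t\mathbf t^\top]\preccurlyeq\frac2TI$.

*Step 2: forming a spread hint.* Draw $\boldsymbol\xi$ uniformly from $\{\pm m^{-1/2}\}^m$, and put

$$\hat{\mathbf t}=(\mathbf t,\mathbf t)/\sqrt2,\qquad \mathbf a=\hat{\mathbf t}\,\boldsymbol\xi^\top .$$

The law of $\mathbf a$ is symmetric and supported in the unit ball. We check that it is $(T,\eta)$-spread.

Fix a $2D\times m$ matrix $U$ of Frobenius norm $1$, and take at most $T$ independent copies $\mathbf a_i$. The variables $Y_i=\|U^\top\hat{\mathbf t}_i\|^2$ lie in $[0,1]$ and have mean at most $2/T$. Hence $\mathbb E\exp(\sum_iY_i)\le e^4$. So $\sum_iY_i\le15\ln d$ except with probability $e^4d^{-15}$.

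Given the $\hat{\mathbf t}_i$, the sum $\sum_i\langle U,\mathbf a_i\rangle$ is a sum of independent signs whose squared coefficients add up to $\sum_iY_i/m$. On the event above, Hoeffding's inequality shows that its absolute value exceeds $\eta/10$ with probability at most $2\exp(-\eta^2m/(3000\ln d))$. The two failure probabilities add up to less than $d^{-10}$.

*Step 3: shrinking the residual.* Build the data structure of Lemma 2 for this distribution, with fresh randomness. Let the matrix $Y$ be its answer on $\mathbf a$, and write $(\mathbf p,\mathbf q)=\sqrt2\,Y\boldsymbol\xi$. If the answer is correct, then

$$\|(\mathbf p-\Pi\mathbf t,\ \mathbf q-\Pi^\perp\mathbf t)\|\le2\sqrt2\,\eta,\qquad\|(\Pi^\perp\mathbf p,\ \Pi\mathbf q)\|\le2\sqrt2\,\zeta .$$

So the residual $\mathbf r=\mathbf t-\mathbf p-\mathbf q$ has norm at most $4\eta<\frac12$. Define $\mathbf z_{l+1}=2\mathbf r$ if $\|\mathbf r\|\le\frac12$, and $\mathbf z_{l+1}=\mathbf 0$ otherwise.

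Put $\mathbf o_l=\Pi\mathbf s+\mathbf p$. Since $\Pi\mathbf t=\mathbf p+\Pi\mathbf r+(\Pi\mathbf q-\Pi^\perp\mathbf p)$, a correct answer gives

$$\|\Pi\mathbf z_l-\mathbf o_l-\tfrac12\Pi\mathbf z_{l+1}\|\le3\zeta .$$

*Conclusion.* All levels are correct except with probability $L(4\tau+3/T+1/d)=o(1)$. In that case

$$\Big\|\Pi\mathbf z-\sum_{l<L}2^{-l}\mathbf o_l\Big\|\le6\zeta+2^{-L}\le7\zeta .$$

Each level takes time $O(DT)+\tilde O(d^{2-2\beta})=\tilde O(D^{2-\beta})$. ∎

**Proof of Theorem 1.** Suppose such a method exists. We may assume $\delta<1$, and we let $\beta=\delta/4$.

*Random inputs.* Let $M\in\{0,1\}^{n\times n}$ and $\mathbf r\in\{0,1\}^n$ be uniform and independent, and put $A=M-\frac12\mathbf 1\mathbf 1^\top$. By Appendix A, $\|A\|\le C_1\sqrt n$ with probability $1-o(1)$. Define

$$H=\frac12I+\frac1{4C_1\sqrt n}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad \Pi=\begin{pmatrix}H&\sqrt{H-H^2}\\\sqrt{H-H^2}&I-H\end{pmatrix}.$$

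The spectrum of $H$ lies in $[\frac14,\frac34]$, and $\Pi$ is an orthogonal projection on $\mathbb R^{4n}$.

For $\mathbf z=(\mathbf 0,\mathbf r,\mathbf 0,\mathbf 0)/\sqrt n$, the first block of $\Pi\mathbf z$ is $A\mathbf r/(4C_1n)$. Lemma 3 therefore gives $A\mathbf r$ to error $o(1)$. Rounding gives the integer vector $M\mathbf r$ exactly, in time $\tilde O(n^{2-\beta})$ and with probability $1-o(1)$.

*Arbitrary inputs.* Over $\mathbb F_2$, write a given matrix as $M_1+M_2$ and a given vector as $\mathbf r_1+\mathbf r_2$, with $M_1$ and $\mathbf r_1$ uniform. Each pair $(M_i,\mathbf r_j)$ is uniform. So all four products, and hence the desired product modulo $2$, are correct with probability $1-o(1)$. A majority vote over independent copies makes the error exponentially small in the number of copies.

For a Boolean product, multiply modulo $2$ by random subsets of the support of the vector. An entry that is $0$ in the Boolean product always gives $0$. An entry that is $1$ gives $1$ with probability $1/2$ in each trial.

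*Removing the preprocessing.* Let the preprocessing time be $O(n^C)$ with $C\ge3$. Given an OMv instance of size $\bar n$, cut its matrix into tiles of side $n=\lceil\bar n^{1/C}\rceil$, as in [9]. Use $O(\log\bar n)$ copies and trials for each tile, so that all answers are correct with probability at least $2/3$. The total time is

$$\tilde O\big((\bar n/n)^2\,(n^C+\bar n\,n^{2-\beta})\big)=\tilde O(\bar n^{3-\beta/C}),$$

which contradicts Conjecture 1. ∎

### B.3 The trade-off

A uniform unit vector satisfies $\mathbb E\,e^{s\langle\mathbf u,\mathbf a\rangle}\le e^{s^2/(2d)}$ for every unit $\mathbf u$. So the uniform distribution on the sphere is $(T,\eta)$-spread whenever

$$T\le\eta^2d/(2200\ln d). \tag{5}$$

**Proof of Lemma 4.** We may assume $N\le d^2$. Use uniform hints with $P=I$, $k=d$, $\eta=1/10$ and $\zeta=\eta^2$. Let $T$ be a small constant multiple of $\min\{d/\log d,\epsilon^{-2}\}$, so that (2) and (5) hold.

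By Lemma 1, with positive probability all stages are completed and (3) holds. Since $\|\boldsymbol\mu_j-\boldsymbol\mu_{j-1}\|=1>4\eta$, no query completes two stages. Hence $N\ge T$. ∎

**Proof of Theorem 2.** Suppose such a method exists, with $\delta<1$, and put $\beta=\delta/20$. Lemma 4 and $N\le d^{2\alpha-\delta}$ force $2\alpha\ge1+\delta$ and $N=\Omega(d/\log d)$.

Use uniform hints, an arbitrary projection $P$, and

$$\eta=\tau=d^{-\beta},\quad\zeta=\eta^2,\quad T=\lfloor d^{1-3\beta}\rfloor,\quad k=\big\lceil d^{3\beta}\max\{1,\epsilon^2d^2\}\big\rceil .$$

Then $k\le d$ and $\zeta\sqrt{k/(dT)}\ge d^{\beta}\epsilon$. So (2) and (5) hold.

We have both $N\le d^{-\delta}\epsilon^{-2}$ and $N\le W/d\le d^{2-\delta}$. Hence $Nk\le2d^{2-\delta+3\beta}$. Also $N\ge\tau T$. The query time (4) is therefore

$$O\big(d^{2-\delta+4\beta}+d^{2-\delta+7\beta}\big)=O(d^{2-13\beta}).$$

Lemma 2 now approximates $P\mathbf a$ within $2d^{-\beta}$ with probability $1-o(1)$. This contradicts Conjecture 2 with exponent $\beta/2$. ∎

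**Proof of Corollary 5.** Suppose the bound is attained. Since $W\ge Nd$, the first term of the minimum gives $N\le d^{-\delta}\epsilon^{-2}$. Lemma 4 then forces $N=\Omega(d/\log d)$, so $cN\ge d^{-\delta}cd$. The second term now gives $W\le d^{3-\delta}$. This contradicts Theorem 2. If $\alpha\ge2$, it contradicts Theorem 1 by Remark 1. ∎

### B.4 Vector methods

**Proof of Theorem 3.** The function combines a Nemirovski-type chain [18] with a wall, as in [17].

*The function.* Let $n=\lfloor d/2\rfloor$, and write $\mathbf x=(\mathbf u,\mathbf w)\in\mathbb R^n\times\mathbb R^n$, ignoring any remaining coordinate. Choose the parameters as follows.

- Part 1: $\theta=1/n$, $b_j=j/n$, $\sigma=0$, $k=1$.
- Part 2: $\theta=\sigma=1/2$, $b_j=0$, $k=\lceil(186\,n\epsilon)^2\rceil$.

In both parts $b_{j+1}-b_j+\sigma=\theta$. Also $k\le n$ if $c_1$ is small.

Let $\|\mathbf w\|_{(k)}$ be the Euclidean norm of the $k$ entries of $\mathbf w$ with largest magnitude. It is at least $\sqrt{k/n}\,\|\mathbf w\|$, and it has a $k$-sparse subgradient at every point. For independent uniform unit vectors $\mathbf h_1,\dots,\mathbf h_n\in\mathbb R^n$, define

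$$p_0(\mathbf x)=\frac{31}{\theta}\sqrt{\frac nk}\,\|\mathbf w\|_{(k)}-3,\qquad p_j(\mathbf x)=u_j+\langle\mathbf h_j,\mathbf w\rangle-b_j,\qquad f_j=\max_{0\le i\le j}p_i .$$

The function $f_n$ attains its minimum $-3$ at $(-3\cdot\mathbf 1,\mathbf 0)$. Any point with $u_n=0$ has

$$f_n\ge\max\{-\|\mathbf w\|-1,\ 31\|\mathbf w\|-3\}>-2 .$$

The instance is $f(\mathbf x)=\epsilon f_n(3\sqrt n\,\mathbf x)$. It has a minimizer of norm $1$, and its Lipschitz constant is at most $93\epsilon n/(\theta\sqrt k)\le1$. We work with $f_n$ from now on. A successful output must have $u_n\ne0$.

*The oracle.* Say that $\mathbf x$ *passes* $j$ if $\|\mathbf w\|\le\theta/10$ and $u_j\le-4\theta/5$.

Suppose $u_i=0$ for all $i>j$, and $\mathbf x$ does not pass $j$. We claim that $f_j(\mathbf x)\ge f_n(\mathbf x)-\sigma$. Every later piece is at most $\|\mathbf w\|-b_{j+1}$. If $\|\mathbf w\|>\theta/10$, then $p_0(\mathbf x)\ge\|\mathbf w\|$. Otherwise $u_j>-4\theta/5$, and

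$$p_j(\mathbf x)\ge-\tfrac9{10}\theta-b_j=\tfrac\theta{10}-b_{j+1}-\sigma .$$

This proves the claim.

For a query $\mathbf x$, let $i$ be the last index with $u_i\ne0$, or $i=0$ if there is none. Put $j=\min\{i+1,n\}$ if $i=0$ or $\mathbf x$ passes $i$, and $j=i$ otherwise. The oracle returns a tangent of the lowest-numbered piece that is active in $f_j$, with a $k$-sparse slope in the case of $p_0$. By the claim this oracle is $\sigma$-accurate. After rescaling it is exact in part 1 and $\epsilon/2$-accurate in part 2.

A stored vector has $u_j=0$ until $p_j$ has been returned. So the pieces first appear in the order $p_1,p_2,\dots$, and $p_{j+1}$ first appears at a query that passes $j$. A successful run sees all $n$ of them.

*The cost of one stage.* Stage $j$ consists of the operations after the first appearance of $p_j$, up to and including the first appearance of $p_{j+1}$. Let it have $V_j$ operations and $N_j$ calls.

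Its last query $(\mathbf u,\mathbf w)$ is a linear combination of three kinds of vectors:

- the slope $(\mathbf e_j,\mathbf h_j)$;
- at most $2V_j$ vectors stored before $p_j$ appeared;
- at most $kN_j$ coordinate vectors of the $\mathbf w$-block.

Only the first kind has a nonzero $j$-th coordinate in the $\mathbf u$-block, so its coefficient is $u_j$. Let $\mathcal L$ be the span of the $\mathbf w$-parts of the other vectors. The query passes $j$, so

$$\operatorname{dist}(\mathbf h_j,\mathcal L)\le\|\mathbf w\|/|u_j|\le1/8. \tag{6}$$

We may assume $V\le n^2$. Fix the method's random bits. Until $p_j$ first appears, the run coincides with the run in which $p_j,\dots,p_n$ are deleted. Hence the generators of $\mathcal L$ belong to a list of at most $2n^2$ vectors that is independent of $\mathbf h_j$.

For a fixed subspace of dimension at most $n/4$, concentration on the sphere shows that (6) has probability $e^{-\Omega(n)}$. At most $(2n^2)^{s+1}$ subspaces are spanned by at most $s$ vectors of the list. Let $s$ be a small constant multiple of $n/\log n$. By a union bound, with probability $1-o(1)$ every completed stage has $2V_j+kN_j>s$.

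Summing over the $n-1$ stages of a successful run gives

$$2V+kN=\Omega(d^2/\log d).$$

If $k=1$, then $N\le V$ gives $V=\Omega(d^2/\log d)$. This covers part 1. If $k>1$, then $k=O(d^2\epsilon^2)$, which gives the two alternatives of part 2. ∎
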